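# Optimal Partitions for Distributed Learning with Stochastic Gradient Methods and Spectral Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed kernel methods split a sample at random, solve a regression problem on each block, and average the solutions. For source exponents above one, Lin and Cevher observed that their guarantees saturate, and attributed this to a bias which averaging leaves unchanged. We ask how much of this bias is caused by the choice of the partition. For multi-pass stochastic gradient methods (SGM), gradient methods and iterated ridge regression, we determine the optimal polynomial order of the number of blocks over all partition rules. It is attained by a rule that uses neither the labels nor the regularization parameter, and that costs as much as one pass of distributed SGM, up to a logarithmic factor. The matching lower bound holds for every stopping time, even if the partition is chosen with knowledge of the distribution. The optimal number of blocks can be polynomially larger than a random partition permits. The same rule lets every spectral algorithm of sufficient qualification, including spectral cut-off, use more than $\sqrt N$ blocks for $N$ samples.

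## 1. Introduction

Kernel methods estimate a regression function from $N$ input-output pairs, and their standard implementations take at least quadratic time. A simple remedy is to form $m$ blocks of size $n=N/m$, run a learning algorithm on each, and average the results (Zhang et al., 2015). The computation becomes cheaper as $m$ grows. One therefore wants the largest $m$ for which the statistical rate is preserved.

Lin and Cevher (2018) studied this scheme for multi-pass SGM and for spectral algorithms (SA), a class that contains gradient methods (GM). Let $\zeta$ be the source exponent and $\gamma$ the capacity exponent. When $\zeta\le1$ and $2\zeta+\gamma>1$, they obtained the rate $N^{-2\zeta/(2\zeta+\gamma)}$, with a logarithmic factor for SGM, using almost $N^{1-1/(2\zeta+\gamma)}$ blocks. For $\zeta>1$, their bias bound has an extra term which forces the blocks to be much larger.

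They also emphasized that splitting saves time on a single machine. In that use, the partition is chosen by the learner, just as the step-size is. Yet their algorithms always draw it uniformly at random. This suggests a question.

> *With the local algorithm and the plain average left unchanged, what is the best way to split the sample, and how much of the saturation does it remove?*

We show that a good partition removes part of the saturation, and we identify the part that remains. For example, let $\zeta=3$ and $\gamma=1/4$. The bounds of Lin and Cevher allow about $N^{0.20}$ blocks, and the best earlier guarantee that we know for GM allows about $N^{0.40}$. With a random partition, SGM and GM cannot go beyond $N^{0.58}$. Our partition reaches every exponent below $0.68$, and no partition reaches a larger one.

The contributions of the paper are the following.

- We give a balancing procedure that uses $O(Nn\log m)$ kernel evaluations, and prove error bounds for distributed SGM on its output.
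- We prove a matching lower bound for every partition rule. This determines the optimal exponent of $m$ for all $\zeta>1$ and $\gamma\in[0,1]$.
- We extend both results to a class of smooth spectral filters, and prove a weaker upper bound with no smoothness assumption on the filter.

Section 2 describes the learning problem. Sections 3 and 4 state the results for SGM and SA. Section 5 compares them with earlier work. The upper bounds are proved in Section 6 and the lower bounds in the appendix.

## 2. Supervised Learning Problems

Let $X$ be a compact metric space and $\rho$ a probability measure on $X\times\mathbb R$. Its marginal is $\rho_X$, and its regression function is $f_\rho(x)=\mathbb E[y\mid x]$. We observe $N\ge3$ independent pairs $z_i=(x_i,y_i)$ drawn from $\rho$. The excess risk of a predictor $f$ is $\|f-f_\rho\|_\rho^2$, where $\|\cdot\|_\rho$ is the norm of $L^2_{\rho_X}$.

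Let $K$ be a continuous positive semidefinite kernel with reproducing kernel Hilbert space $H$, and write $K_x=K(x,\cdot)$. The integral operator on $L^2_{\rho_X}$ is $\mathcal Lf=\int f(x)K_x\,d\rho_X(x)$.

We assume that $N=mn$. A *partition rule* is any procedure, possibly randomized, that divides the sample into $m$ disjoint blocks of size $n$.

## 3. Distributed Learning with Stochastic Gradient Methods

We first describe the partition and the learning algorithm. We then state the upper and lower bounds.

### 3.1 Distributed SGM on a Balanced Partition

The partition is built by letting pairs of blocks exchange points so that their covariance operators become nearly equal. Each exchange is a self-balancing walk (Alweiss et al., 2021; Dwivedi and Mackey, 2024) for the kernel $K^2$.

**Algorithm 1 (balanced partition).** Let $m=2^J$ and $c_N=20\log N$.

1. Cut the sample into $m$ consecutive blocks, indexed by $\{0,1\}^J$.
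2. In round $k=1,\dots,J$, pair the blocks whose indices differ only in bit $k$. Each pair $(z_1,\dots,z_n)$, $(z_1',\dots,z_n')$ performs the following *exchange*. Put
$$Q_{ij}=K(x_i,x_j)^2+K(x_i',x_j')^2-K(x_i,x_j')^2-K(x_i',x_j)^2.$$
For $i=1,\dots,n$, compute $\alpha_i=c_N^{-1}\sum_{j<i}Q_{ij}\xi_j$ and clip it to $[-1,1]$. Set $\xi_i=-1$ with probability $(1+\alpha_i)/2$, and $\xi_i=1$ otherwise. Finally, swap $z_i$ and $z_i'$ whenever $\xi_i=-1$.

The learning step is that of Lin and Cevher (2018).

**Algorithm 2 (distributed SGM).** On block $s$, start from $f_{s,1}=0$. At step $k=1,\dots,t$, draw $b$ points uniformly with replacement from the block, and set
$$f_{s,k+1}=f_{s,k}-\frac{\eta_k}{b}\sum_{(x,y)\text{ drawn}}\big(f_{s,k}(x)-y\big)K_x .$$
Output $\bar f=\frac1m\sum_s f_{s,t+1}$.

An exchange takes $O(n^2)$ time and $O(n)$ space, so Algorithm 1 takes $O(Nn\log m)$ time and $O(N)$ space. One effective pass of Algorithm 2, meaning $bt=n$, takes $O(Nn)$ time.

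### 3.2 Generalization Properties

We use the assumptions of Lin and Cevher, with the kernel normalized.

**Assumption 1.** $K(x,x)\le1$ on $X$. Almost surely, $\mathbb E[y^2\mid x]\le M^2$ and $\operatorname{Var}(y\mid x)\le\sigma^2$.

**Assumption 2.** For some $\zeta>1$, $f_\rho=\mathcal L^\zeta g$ with $\|g\|_\rho\le R$.

**Assumption 3.** For some $\gamma\in[0,1]$ and all $\lambda>0$,
$$\mathcal N(\lambda):=\operatorname{tr}\big(\mathcal L(\mathcal L+\lambda)^{-1}\big)\le c_\gamma\lambda^{-\gamma}.$$

Throughout, $\ell=\log N$ and $\theta=(2\zeta-2)\wedge1$. The cost of splitting is measured by
$$B(n,\lambda)=n^{-2-(1-\gamma)\theta}\,\min\Big\{1,\frac{n^{\gamma-1}}{\lambda}\Big\}.\tag{1}$$

**Theorem 1.** *Under Assumptions 1–3, there are constants $C_0\ge1$ and $C$, depending only on $\zeta$ and $c_\gamma$, with the following property. Run Algorithms 1 and 2 with $t\ge3$ and a constant step-size $\eta\le1/(4\log t)$. If $\lambda=(\eta t)^{-1}$ lies in $[C_0\ell^3/n,1]$, then*
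$$\mathbb E\|\bar f-f_\rho\|_\rho^2\le C\Big[R^2\Big(\lambda^{2\zeta}+\frac\lambda N+\ell^{11}B(n,\lambda)\Big)+\frac{\sigma^2}{N\lambda^\gamma}+\frac{M^2\eta\log t}{mb}\Big].$$

The three groups of terms are the bias, the sample variance and the computational variance. To read off the admissible number of blocks, define
$$\omega=\begin{cases}2+2(1-\gamma)(\zeta-1),&1<\zeta\le\frac32,\\[4pt]\max\Big\{3-\gamma,\ \dfrac{2\zeta(4-2\gamma)}{2\zeta+1}\Big\},&\zeta\ge\frac32,\end{cases}\qquad\quad\beta_*=1-\frac{2\zeta}{\omega\,(2\zeta+\gamma)}.$$
Then $\omega\le2\zeta$, and solving for each branch of the minimum in (1) gives
$$B(n,\lambda)=\lambda^{2\zeta}=n^{-\omega}\qquad\text{at }\lambda=n^{-\omega/(2\zeta)}.\tag{2}$$
Write $\lambda_*=N^{-1/(2\zeta+\gamma)}$ for the usual regularization parameter.

**Corollary 1.** *Under Assumptions 1–3, let $m\le N^\beta$ with $\beta<\beta_*$. Run Algorithms 1 and 2 with $b=1$, $\eta=m\lambda_*^{2\zeta}$ and $t=\lceil(\eta\lambda_*)^{-1}\rceil$. Then, as $N\to\infty$,*
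$$\mathbb E\|\bar f-f_\rho\|_\rho^2=O\big(N^{-\frac{2\zeta}{2\zeta+\gamma}}\log N\big).$$

Up to the logarithm, this is the minimax rate (Caponnetto and De Vito, 2007; Blanchard and Mücke, 2018). For a given $m$, the partition does not depend on $\zeta$, $\gamma$ or the stopping time. It can therefore be computed once and reused while the other parameters are tuned.

### 3.3 Optimality among All Partitions

A *problem* is a triple $(X,K,\rho)$ satisfying Assumptions 1–3. In the lower bounds we take $c_\gamma\ge4$ and $M\ge R\vee\sigma$.

**Theorem 2.** *Consider Algorithm 2 with any mini-batch size and any deterministic step-sizes in $(0,1]$. Put $\lambda=(\sum_k\eta_k)^{-1}$. The following hold with a constant $c>0$ depending only on $\zeta$.*

*1) There is a noise-free problem on a finite set for which every partition rule gives*
$$\mathbb E\|\bar f-f_\rho\|_\rho^2\ge cR^2\big[(\lambda\wedge1)^{2\zeta}+B(n,\lambda)\big]\ge cR^2n^{-\omega}.$$
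*The rule may depend on the labels, the algorithmic parameters and $\rho$.*

*2) Let $\zeta\ge3/2$ and $\bar\lambda=\lambda\vee n^{-1}\le1$. There is a problem for which the uniformly random partition gives*
$$\mathbb E\|\bar f-f_\rho\|_\rho^2\ge c\Big[\frac{R^2\bar\lambda^{1-\gamma}}{n^2}+\frac{\sigma^2}{N\bar\lambda^\gamma}\Big].$$

Part 1 shows that $\beta_*$ is sharp. If $m\ge N^\beta$ with $\beta>\beta_*$, then $n^{-\omega}$ exceeds the minimax rate by a power of $N$, whatever the partition and the stopping time. For $\gamma>0$ we have $\beta_*<1-1/(2\zeta+\gamma)$ at every $\zeta>1$. Thus some saturation is unavoidable for this algorithm.

Part 2 serves as a benchmark. Suppose that $\gamma,\sigma>0$. If a random partition attains the minimax rate up to logarithms, the second term forces $\bar\lambda\ge\lambda_*N^{-o(1)}$. The first term then forces
$$m\le N^{\beta_{\rm rand}+o(1)},\qquad\beta_{\rm rand}=\frac12+\frac1{2(2\zeta+\gamma)}.$$
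One has $\beta_{\rm rand}<\beta_*$ whenever $\zeta\ge3/2$ and $0<\gamma<1$. As $\zeta\to\infty$, the two exponents tend to $1/2$ and $1-1/(4-2\gamma)$, respectively.

## 4. Distributed Learning with Spectral Algorithms

### 4.1 Distributed Spectral Algorithms

Let $A_s=\frac1n\sum_xK_x\otimes K_x$ be the covariance operator of block $s$. A function $G:[0,1]\to[0,\infty)$ defines the estimator
$$\bar g=\frac1m\sum_sG(A_s)\,\frac1n\sum_{(x,y)\text{ in block }s}yK_x .$$
Its *residual* is $r(u)=1-uG(u)$. For $\lambda\le1$, let $\Gamma$ be the boundary of the complex triangle with vertices $-\lambda/2$ and $2\pm i(2+\lambda/2)$.

**Definition 1.** The function $G$ is a *filter* with parameter $\lambda$, qualification $\tau$ and constant $F$ if
$$G(u)\le\frac F{u+\lambda},\qquad|r(u)|\le F\Big(\frac\lambda{u+\lambda}\Big)^\tau\qquad(0\le u\le1).$$

- It is *analytic* if $r$ extends holomorphically to a neighborhood of the closed triangle, with $\int_\Gamma|r(z)||dz|\le F\lambda$.
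- It is *convex* if $r$ is $C^2$, nonnegative, nonincreasing and convex on $[0,1]$, with $1-u/\lambda\le r(u)\le\lambda/(\lambda+u)$.

Up to constants, our filters are those of Lin and Cevher.

**Example 1 (GM).** Here $r(u)=\prod_k(1-\eta_ku)$ and $\lambda=(\sum_k\eta_k)^{-1}$. For steps in $(0,1]$, the filter is convex and has every qualification. It is analytic if all $\eta_k\le1/4$. Indeed, for $z\in\Gamma$ put $v=\operatorname{Re}z+\lambda/2$, so that $|\operatorname{Im}z|\le v\le5/2$. Then
$$|1-\eta_kz|\le(1-2\eta_kv+2\eta_k^2v^2)^{1/2}+\tfrac12\eta_k\lambda\le1-\tfrac38\eta_kv+\tfrac12\eta_k\lambda,$$
and hence $|r(z)|\le e^{1/2-3v/(8\lambda)}$.

**Example 2 (iterated ridge regression).** For an integer $k\ge2$, the residual $(1+u/(k\lambda))^{-k}$ gives a convex analytic filter of qualification $k$. The case $k=2$ is ridge regression with bias correction.

**Example 3 (spectral cut-off).** The residual $\mathbf 1_{\{u<\lambda\}}$ gives a filter of every qualification. It is neither analytic nor convex.

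### 4.2 Optimal Partitions for Distributed Spectral Algorithms

**Theorem 3.** *Under Assumptions 1–3, use Algorithm 1 and a filter with $\tau\ge\zeta$ and $\lambda\in[C_0\ell^3/n,1]$. The following hold with $C$ depending only on $\zeta$, $c_\gamma$ and $F$.*

*1) If the filter is analytic, then*
$$\mathbb E\|\bar g-f_\rho\|_\rho^2\le C\Big[R^2\Big(\lambda^{2\zeta}+\frac\lambda N+\ell^{11}B(n,\lambda)\Big)+\frac{\sigma^2}{N\lambda^\gamma}\Big].$$

*2) For an arbitrary filter, the same bound holds after adding $CR^2\ell^3\,\dfrac\lambda n\,(n\lambda^\gamma)^{-\theta}$.*

**Corollary 2.** *In the setting of Theorem 3, take $\lambda=\lambda_*$ and $m\le N^\beta$. The error is $O(N^{-2\zeta/(2\zeta+\gamma)})$ for an analytic filter if $\beta<\beta_*$, and for an arbitrary filter if*
$$\beta<\beta':=1-\frac{2\zeta-1+\gamma\theta}{(1+\theta)(2\zeta+\gamma)}.$$

One always has $1/2<\beta'\le\beta_*$. The lower bounds extend as well.

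**Theorem 4.** *Both parts of Theorem 2 hold for $\bar g$, for every convex filter with parameter $\lambda$.*

In particular, $\beta_*$ is the optimal exponent for GM and for iterated ridge regression of order $k\ge\zeta$.

## 5. Discussion

We first review random partitions. Distributed ridge regression was analyzed by Zhang et al. (2015), and limits on its number of machines were studied by Liu et al. (2018). Higher qualification was treated by Guo et al. (2017), Blanchard and Mücke (2016), Lin and Zhou (2018), and Lin and Cevher (2018). Table 1 compares the resulting exponents.

| Algorithm and source | Partition | Exponent of $m$ | Type | $\zeta=3,\ \gamma=\frac14$ |
|---|---|---|---|---|
| SGM, SA (Lin and Cevher, 2018) | random | $\frac{1+\gamma}{2\zeta+\gamma}$ | sufficient | 0.20 |
| SA (Guo et al., 2017; cf. Blanchard and Mücke, 2016) | random | $\frac2{2\zeta+\gamma}$ | sufficient | 0.32 |
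| GM (Lin and Zhou, 2018) | random | $\frac{\zeta-1/2}{2\zeta+\gamma}$ | sufficient | 0.40 |
| SGM, GM (Theorems 2, 4) | random | $\beta_{\rm rand}$ | necessary | 0.58 |
| All SA (Corollary 2) | Algorithm 1 | $\beta'$ | sufficient | 0.58 |
| SGM, GM (Corollaries 1, 2) | Algorithm 1 | $\beta_*$ | sufficient | **0.68** |
| SGM, GM (Theorems 2, 4) | any | $\beta_*$ | necessary | **0.68** |

*Table 1. Numbers of blocks compatible with the minimax rate, for $\zeta\ge3/2$ and $\gamma>0$. Logarithms and endpoints are ignored.*

Non-random partitions have been used for other purposes. Tandon et al. (2016) and Carratino et al. (2021) group similar inputs and predict with one local estimator at each test point. Zhang and Sun (2021) copy informative observations to several machines. Vakayil and Joseph (2022) split a dataset into statistically similar parts, which is close in spirit to Algorithm 1. To our knowledge, these works do not address saturation.

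The balancing mechanism comes from discrepancy theory. The walk is due to Alweiss et al. (2021), and its use for halving a sample in a kernel space is due to Dwivedi and Mackey (2024). Merging and halving small sets to avoid quadratic cost is the idea of Shetty et al. (2022). We keep both halves at each step. Lemma 1 below is an analogue of the balance–robustness bound of Harshaw et al. (2024), and its combination with a low-rank approximation is related to Carrell et al. (2025).

In the statistical analysis, contour integrals for filters appear in Li et al. (2024). The cancellation of first-order errors under averaging is familiar from parametric models (Rosenblatt and Nadler, 2016). What we add is the size (1) of the second-order error after balancing, and a proof that no partition improves on it.

Several limitations remain. We have not optimized the logarithmic factors, and we do not know whether $\beta'$ is sharp for spectral cut-off. The lower bounds are worst-case statements, with problems depending on $n$ and $\lambda$. They concern the stated local algorithms, and do not cover reweighted data or SGM that never revisits a point. Finally, on separate machines, Algorithm 1 needs $\log_2m$ rounds of pairwise data exchange.

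## 6. Proofs of the Upper Bounds

### 6.1 Notations

Unmarked norms and inner products of vectors are those of $H$, and unmarked norms of operators are operator norms. Let
$$\mathcal T=\mathbb E[K_x\otimes K_x],\qquad\mathcal T_\lambda=\mathcal T+\lambda,\qquad\bar A=\frac1m\sum_sA_s,\qquad|D|_\lambda=\|\mathcal T_\lambda^{-1/2}D\mathcal T_\lambda^{-1/2}\|.$$
The pooled covariance $\bar A$ does not depend on the partition. For $f\in H$ we have $\|f\|_\rho=\|\mathcal T^{1/2}f\|$. Assumption 2 says that $f_\rho$ agrees almost surely with $f_H=\mathcal T^{\zeta-1/2}h$ for some $\|h\|\le R$. Note also that
$$|A-\mathcal T|_\lambda\le\tfrac12\quad\Longrightarrow\quad\tfrac12\mathcal T_\lambda\preceq A+\lambda\preceq\tfrac32\mathcal T_\lambda.\tag{3}$$

We use two known operator inequalities.

*Bernstein's inequality* (Minsker, 2017; see Lin and Cevher, 2018, Appendix B, for this form). Let $X_1,\dots,X_k$ be i.i.d. centered self-adjoint Hilbert–Schmidt operators with $\|X_i\|\le L$ and $\mathbb EX_i^2\preceq V$, where $V$ has finite trace. With probability at least $1-\delta$,
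$$\Big\|\frac1k\sum_iX_i\Big\|\le\frac{2Lv}{3k}+\sqrt{\frac{2\|V\|v}k},\qquad v=\log\frac{4\operatorname{tr}V}{\delta\|V\|}.$$
Apply this to $X_i=\mathcal T_\lambda^{-1/2}(K_{x_i}\otimes K_{x_i}-\mathcal T)\mathcal T_\lambda^{-1/2}$. We may take $L=2/\lambda$ and $V=\lambda^{-1}(\mathcal T\mathcal T_\lambda^{-1}+\Pi)$, where $\Pi$ is any rank-one orthogonal projection. If $A$ is the covariance of $k\le N$ independent inputs and $k\lambda\ge\ell$, we get
$$|A-\mathcal T|_\lambda\le C\sqrt{\ell/(k\lambda)}\quad\text{with probability at least }1-N^{-4}.\tag{4}$$

*Matrix Azuma inequality* (Tropp, 2012, Theorem 7.1). Let $X_j$ be self-adjoint $d\times d$ martingale differences with $X_j^2\preceq Y_j^2$, where the $Y_j$ are fixed. Then
$$\Pr\Big(\Big\|\sum_jX_j\Big\|\ge v\Big)\le2d\exp\Big(-\frac{v^2}{8\|\sum_jY_j^2\|}\Big).$$

### 6.2 Error Decomposition

Let $\mathcal F$ be generated by the inputs and the random choices in Algorithm 1. The partition does not use labels. Hence the noises $y_i-f_\rho(x_i)$ remain independent and centered given $\mathcal F$. With $\bar h=\mathbb E[\bar g\mid\mathcal F]$, we have
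$$\mathbb E\|\bar g-f_\rho\|_\rho^2=\mathbb E\|\bar h-f_H\|_\rho^2+\mathbb E\|\bar g-\bar h\|_\rho^2,\qquad f_H-\bar h=\frac1m\sum_sr(A_s)f_H.\tag{5}$$
Given the labeled blocks, the local SGM runs are independent, and their means are the local GM iterates. Taking $\bar g$ to be distributed GM gives
$$\mathbb E\|\bar f-f_\rho\|_\rho^2=\mathbb E\|\bar g-f_\rho\|_\rho^2+\mathbb E\|\bar f-\bar g\|_\rho^2.\tag{6}$$

This is the decomposition of Lin and Cevher. They bound the bias in (5) by that of one block. We expand it around $\mathcal T$ instead. The averaged linear term depends only on $\bar A$, and the remainder contains two factors $A_s-\mathcal T$. Balancing controls both factors.

### 6.3 Estimating the Imbalance

In an exchange, put $V_i=K_{x_i}\otimes K_{x_i}-K_{x_i'}\otimes K_{x_i'}$. Then $Q_{ij}=\langle V_i,V_j\rangle_{HS}$ and $Q_{ii}\le2$. The two covariances $A,A'$ are replaced by
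$$\tfrac12(A+A')\pm D,\qquad D=\frac1{2n}\sum_i\xi_iV_i.\tag{7}$$

**Lemma 1.** *Condition on the history before an exchange. There are fixed $W_1,\dots,W_n\in\operatorname{span}\{V_i\}$ and scalar martingale differences $\nu_j$, each conditionally confined to an interval of length 2, with the following properties. With probability at least $1-2N^{-4}$ no clipping occurs, and in that case $D=\frac1{2n}\sum_j\nu_jW_j$. For every linear functional $\varphi$ and every Hilbert–Schmidt operator $U$,*
$$\sum_j\varphi(W_j)^2\le2\sum_i\varphi(V_i)^2,\qquad\sum_j\langle W_j,U\rangle_{HS}^2\le c_N\|U\|_{HS}^2.\tag{8}$$

*Proof.* Modify the walk by leaving $\alpha_i$ unclipped and setting $\xi_i=-\alpha_i$ whenever $|\alpha_i|>1$. The two walks can be coupled to agree until this first happens. In the modified walk, $\nu_i=\xi_i+\alpha_i$ is a martingale difference of the required kind.

We have $\nu=\mathbf S\xi$, where $\mathbf S-I$ is the strictly lower triangular part of $Q/c_N$. Since $(\mathbf S-I)^\top(\mathbf S-I)\succeq0$ and $c_N\ge4$,
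$$\mathbf S^\top\mathbf S\succeq\mathbf S+\mathbf S^\top-I=I+\frac{Q-\operatorname{diag}Q}{c_N}\succeq\frac I2+\frac Q{c_N}.$$
Define $\mathcal Vv=\sum_iv_iV_i$, so that $\mathcal V^*\mathcal V=Q$. The last display gives $\|\mathbf S^{-1}\|^2\le2$ and $\|\mathcal V\mathbf S^{-1}\|^2\le c_N$. Taking $W_j=\sum_i(\mathbf S^{-1})_{ij}V_i$ proves (8).

Now apply the second inequality of (8) to the first $i-1$ steps, with $U=V_i/c_N$. It shows that $\alpha_i$ is a fixed linear combination of $\nu_1,\dots,\nu_{i-1}$ whose squared coefficients sum to at most $2/c_N$. The Azuma–Hoeffding inequality gives $\Pr(|\alpha_i|>1)\le2e^{-c_N/4}=2N^{-5}$. A union bound finishes the proof. ∎

**Proposition 1.** *Let $C_0\ell^3/n\le\lambda\le1$ and $\mu=\ell^3n^{\gamma-1}$. There is an event $\Omega\in\mathcal F$ with $\Pr(\Omega^c)\le CN^{-2}$ on which every final block satisfies $|A_s-\mathcal T|_\lambda\le\varepsilon$. Here $\varepsilon\le1/2$ is deterministic and*
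$$\varepsilon^2\le C\Big[\frac{\ell^3}{n\lambda}\Big(1\wedge\frac\mu\lambda\Big)+\frac\ell{N\lambda}\Big].\tag{9}$$
*Moreover, for every fixed $g\in H$ and Hilbert–Schmidt operator $U$,*
$$\mathbb E\,\mathbf 1_\Omega\|(A_s-\bar A)g\|^2\le\frac{C\ell^2}n\min\big\{\|\mathcal T_\lambda^{1/2}g\|^2,\ \mu\|g\|^2\big\},\tag{10}$$
$$\mathbb E\,\mathbf 1_\Omega\|U(A_s-\bar A)g\|^2\le\frac{C\ell^3}{n^2}\|U\|_{HS}^2\|g\|^2.\tag{11}$$

*Proof.* Let $P$ project onto the eigenspaces of $\mathcal T$ with eigenvalues at least $1/n$, and let $P^\perp=I-P$. Both $\operatorname{rank}P$ and $n\operatorname{tr}(P^\perp\mathcal T)$ are at most $2\mathcal N(1/n)\le2c_\gamma n^\gamma$. Put $Y=C_1\ell^3n^\gamma$, with $C_1$ to be chosen. Call a block with covariance $A$ *regular* if
$$|A-\mathcal T|_\lambda\le\tfrac12,\qquad n\operatorname{tr}(P^\perp A)\le Y.$$

*One exchange.* Consider two regular blocks. Apply (8) to the coordinates of $UW_jg$ and sum. This gives
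$$\sum_j\|UW_jg\|^2\le\min\Big\{4\sum_xg(x)^2\|UK_x\|^2,\ c_N\|U\|_{HS}^2\|g\|^2\Big\},\tag{12}$$
where $x$ runs over both blocks. The first bound holds for every bounded $U$.

We use (12) in two ways. First take $U=I$ in the first bound and apply (3). Then take $U=P^\perp$ in the first bound, with $g(x)^2\le\|g\|^2$, and $U=P$ in the second. Together these yield
$$\sum_j\|W_jg\|^2\le Cn\min\big\{\|\mathcal T_\lambda^{1/2}g\|^2,\ \mu\|g\|^2\big\}.\tag{13}$$
The operators $\widehat W_j=\mathcal T_\lambda^{-1/2}W_j\mathcal T_\lambda^{-1/2}$ act on a common space of dimension at most $2n$. By (13), $\|\sum_j\widehat W_j^2\|\le Cn\lambda^{-1}(1\wedge\mu/\lambda)$. Also $\sum_i\operatorname{tr}(P^\perp V_i)^2\le2Y$.

Lemma 1 and the matrix and scalar Azuma inequalities now show that, with conditional probability at least $1-CN^{-4}$, no clipping occurs and
$$|D|_\lambda^2\le\frac{C\ell}{n\lambda}\Big(1\wedge\frac\mu\lambda\Big),\qquad n|\operatorname{tr}(P^\perp D)|\le C'\sqrt{Y\ell},\tag{14}$$
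where $C'$ is an absolute constant. Call such an exchange *successful*.

*All rounds.* By (4) and the scalar Chernoff bound, the following hold with probability at least $1-CN^{-3}$, provided $C_0$ and $C_1$ are large. Every initial block has $|A-\mathcal T|_\lambda\le1/4$ and $n\operatorname{tr}(P^\perp A)\le Y/2$. Also $|\bar A-\mathcal T|_\lambda^2\le C\ell/(N\lambda)$.

By (7), a covariance after $k$ rounds is an average of initial covariances plus $k$ further terms. The $j$th of these is an average, with deterministic weights, of operators $\pm D$ from round $j$. After $J$ rounds, the average of initial covariances equals $\bar A$.

Recall that $J\le2\ell$. Choose $C_1$ so that $JC'\sqrt{Y\ell}\le Y/2$. Then choose $C_0$ so that (14) implies $J|D|_\lambda\le1/4$. With these choices, all blocks stay regular as long as all exchanges are successful.

Let $\Omega$ be the event that the initial bounds hold and every exchange is successful. There are at most $N^2$ exchanges, so $\Pr(\Omega^c)\le CN^{-2}$. Summing (14) over the rounds proves (9).

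Finally, conditionally on the past, orthogonality of martingale differences gives
$$\mathbb E\Big\|\frac1{2n}\sum_j\nu_jUW_jg\Big\|^2\le\frac1{4n^2}\sum_j\|UW_jg\|^2.$$
On $\Omega$, the blocks entering each exchange are regular, and $D$ has the representation of Lemma 1. Thus (12) and (13) bound $\mathbb E\,\mathbf 1_\Omega\|UDg\|^2$ and $\mathbb E\,\mathbf 1_\Omega\|Dg\|^2$. Minkowski's inequality over the $J$ averages proves (10) and (11). ∎

### 6.4 Estimating Bias

Put $\mathcal B=R^2\big(\lambda^{2\zeta}+\lambda/N+\ell^{11}B(n,\lambda)\big)$.

**Proposition 2.** *In the setting of Theorem 3, $\mathbb E\|\bar h-f_H\|_\rho^2\le C\mathcal B$ for an analytic filter. For an arbitrary filter, the bound holds after adding $CR^2\ell^3(\lambda/n)(n\lambda^\gamma)^{-\theta}$.*

*Proof.* Since $|r|\le F$, the event $\Omega^c$ contributes at most $CR^2N^{-2}\le CR^2\lambda/N$. We work on $\Omega$ from now on.

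*Analytic filters.* For $z\in\Gamma$ and $u\in[0,1]$, we have $|z-u|\ge(u+\lambda)/3$. Complexify $H$, and put $\mathcal R_z=(z-\mathcal T)^{-1}$ and $g_z=\mathcal R_zf_H$.

Given $v>0$, split $g_z=g_z'+g_z''$ according to the eigenvalues $u<v$ and $u\ge v$ of $\mathcal T$. On $[0,1]$ we have $u^{2\zeta-2}\le u^\theta$, and for $u\ge v$ we have $vu^{\theta-1}\le v^\theta$. Therefore
$$\|\mathcal T_\lambda^{1/2}g_z\|\le3R,\qquad\|\mathcal T_\lambda^{1/2}g_z'\|^2+v\|g_z''\|^2\le9R^2v^\theta.\tag{15}$$

Let $\Delta_s=A_s-\mathcal T$. Cauchy's formula and the resolvent identity give
$$r(A_s)f_H=r(\mathcal T)f_H+\Lambda(\Delta_s)+E_s,\tag{16}$$
where
$$\Lambda(D)=\frac1{2\pi i}\oint_\Gamma r(z)\mathcal R_zDg_z\,dz,\qquad E_s=\frac1{2\pi i}\oint_\Gamma r(z)\mathcal R_z\Delta_s(z-A_s)^{-1}\Delta_sg_z\,dz.$$
Define $I(D)=\lambda^{-1/2}\int_\Gamma|r(z)|\,\|Dg_z\|\,|dz|$. We have $\|\mathcal T_\lambda\mathcal R_z\|\le3$, and (3) gives $\|\mathcal T_\lambda^{1/2}(z-A_s)^{-1}\|\le C\lambda^{-1/2}$. Together with the qualification of the filter, these imply
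$$\|\mathcal T_\lambda^{1/2}r(\mathcal T)f_H\|\le CR\lambda^\zeta,\qquad\|\mathcal T_\lambda^{1/2}\Lambda(D)\|\le CI(D),\qquad\|\mathcal T_\lambda^{1/2}E_s\|\le C\varepsilon I(\Delta_s).\tag{17}$$

By independence, $\mathbb E\|(\bar A-\mathcal T)g\|^2\le\|g\|_\rho^2/N$. Combine this with (10), with (15) at $v=\mu$, and with Minkowski's inequality. Since $\int_\Gamma|r||dz|\le F\lambda$, we get
$$\mathbb E\,I(\bar A-\mathcal T)^2\le\frac{CR^2\lambda}N,\qquad\mathbb E\,\mathbf 1_\Omega I(A_s-\bar A)^2\le\frac{CR^2\ell^2\lambda}n(1\wedge\mu^\theta).\tag{18}$$
Multiplying by (9) and using $\varepsilon\le1/2$ yields
$$\varepsilon^2\,\mathbb E\,\mathbf 1_\Omega I(\Delta_s)^2\le CR^2\Big[\frac\lambda N+\frac{\ell^5\mu^\theta}{n^2}\Big(1\wedge\frac\mu\lambda\Big)+\frac{\ell^3}{nN}\Big]\le C\mathcal B.\tag{19}$$
Now average (16) over $s$. The linear terms average to $\Lambda(\bar A-\mathcal T)$, so (17)–(19) prove the first claim.

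*Arbitrary filters.* The function $r_1(u)=(\lambda/(u+\lambda))^\zeta$ is the residual of an analytic filter, because $\zeta>1$. Considering $u\le\lambda$ and $u>\lambda$ separately gives
$$|r(u)-r_1(u)|\le C\frac u{u+\lambda}\,r_1(u).$$
Put $e_s=r_1(A_s)f_H$. By (3),
$$\|r(A_s)f_H\|_\rho\le\|e_s\|_\rho+C\|\mathcal T_\lambda^{-1/2}A_se_s\|\le C\|e_s\|_\rho+C\varepsilon\|\mathcal T_\lambda^{1/2}e_s\|.$$
Expand $e_s$ by (16), with $r_1$ in place of $r$. By (17)–(19), every resulting term has second moment at most $C\mathcal B$ on $\Omega$, except possibly $\|\Lambda(A_s-\bar A)\|_\rho$.

For this term let $U=\mathcal T^{1/2}\mathcal T_\lambda^{-1}$. Then $\|U\|^2\le1/\lambda$ and $\|U\|_{HS}^2\le c_\gamma\lambda^{-1-\gamma}$. Split $g_z$ at $v=(n\lambda^\gamma)^{-1}$, and apply (10) to $g_z'$ and (11) to $g_z''$. This gives
$$\mathbb E\,\mathbf 1_\Omega\|U(A_s-\bar A)g_z\|^2\le\frac{CR^2\ell^3v^\theta}{n\lambda}.$$
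Since $\|\mathcal T^{1/2}\mathcal R_zg\|\le3\|Ug\|$ for all $g$, integration along $\Gamma$ multiplies this bound by at most $C\lambda^2$. The second claim follows. ∎

### 6.5 Estimating Sample Variance

The noises are conditionally independent, and $uG(u)^2\le F^2/(u+\lambda)$. Hence
$$\mathbb E\big[\|\bar g-\bar h\|_\rho^2\mid\mathcal F\big]\le\frac{F^2\sigma^2}{Nm}\sum_s\operatorname{tr}\big(\mathcal T(A_s+\lambda)^{-1}\big).$$
Each trace is at most $2\mathcal N(\lambda)$ on $\Omega$, and at most $1/\lambda\le N$ everywhere. Thus
$$\mathbb E\|\bar g-\bar h\|_\rho^2\le\frac{C\sigma^2}{N\lambda^\gamma}.\tag{20}$$

### 6.6 Estimating Computational Variance

We use Lemmas 20 and 24 of Lin and Rosasco (2017), as restated by Lin and Cevher (2018, Section 6.5). They hold for any fixed block. For a constant step $\eta\le1/(4\log t)$, they bound the conditional variance of the local SGM output, in $\|\cdot\|_\rho$, by
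$$\frac{8\eta^2}b\Big(\frac1n\sum_{(x,y)\text{ in block }s}y^2\Big)\sum_{k=0}^{t-1}\|\mathcal T^{1/2}(I-\eta A_s)^k\|^2.$$
Given $\mathcal F$, the average of $y^2$ has mean at most $M^2$. Every term of the last sum is at most 1. On $\Omega$, (3) bounds the $k$th term by $2\lambda+1/(\eta k)$ for $k\ge1$, so the sum is at most $C\eta^{-1}\log t$. Off $\Omega$, it is at most $t\le N/\eta$. The local runs are conditionally independent, and so
$$\mathbb E\|\bar f-\bar g\|_\rho^2\le\frac{CM^2\eta\log t}{mb}.\tag{21}$$

### 6.7 Deriving Total Errors

**Proof of Theorems 1 and 3.** Substituting Proposition 2 and (20) into (5) proves Theorem 3. Example 1, (6) and (21) then give Theorem 1. ∎

**Proof of Corollaries 1 and 2.** If $\beta<\beta_*$, then $n$ exceeds $\lambda_*^{-2\zeta/\omega}$ by a fixed power of $N$. Since $\omega\le2\zeta$, the condition on $\lambda$ holds for large $N$. By (1) and (2), $\ell^{11}B(n,\lambda_*)=o(\lambda_*^{2\zeta})$. Also $\lambda_*/N\le(N\lambda_*^\gamma)^{-1}=\lambda_*^{2\zeta}$.

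In Corollary 1, $\eta=(n\lambda_*^\gamma)^{-1}$ is polynomially small, $\log t=O(\ell)$, and $(\eta t)^{-1}\in[\lambda_*/2,\lambda_*]$. Thus Theorem 1 applies, with computational variance $O(\lambda_*^{2\zeta}\ell)$.

Finally, if $\beta<\beta'$, then $n^{1+\theta}$ exceeds $\lambda_*^{1-2\zeta-\gamma\theta}$ by a power of $N$. The additional term in Theorem 3 is then $o(\lambda_*^{2\zeta})$. ∎

## Appendix A. Proofs of the Lower Bounds

By (6) and Example 1, Theorem 2 follows from Theorem 4. Fix a convex filter. It suffices to obtain each term of a lower bound from a separate problem, since we can then select the problem with the largest term. The last inequality in part 1 follows from (2), because $B(n,\lambda)$ is nonincreasing in $\lambda$.

The obstruction is that a point of probability $1/(4n)$ is absent from most blocks, however they are formed. The main difficulty is to show that the resulting error cannot be cancelled by unbalancing the blocks in other directions.

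### A.1 Reduction to One Block

Choose a block uniformly at random after the partition has been made. Let $A$ be its covariance, let $\Delta=A-\mathcal T$, and let $w_x$ be the relative frequency of $x$ in the block. For every partition rule,
$$\mathbb Ew_x=\rho_X(x),\qquad\mathbb E\Delta=0.$$
Let $f$ be a unit eigenvector of $\mathcal T$ with eigenvalue $u>0$. The noise-free labels $y=Ru^{\zeta-1/2}f(x)$ satisfy Assumptions 1 and 2. By Jensen's inequality,
$$\mathbb E\|\bar g-f_\rho\|_\rho^2\ge R^2u^{2\zeta-1}\big\|\mathcal T^{1/2}\,\mathbb E[r(A)]f\big\|^2.\tag{22}$$

First take $X=\{0,1\}$, $K(x,x')=xx'$ and $\rho_X(1)=u=(\lambda\wedge1)/2$. Then $\mathbb Er(w_1)\ge1-u/\lambda\ge1/2$. Thus (22) gives the term $cR^2(\lambda\wedge1)^{2\zeta}$.

### A.2 A Family of Kernels

Let $X=\{0,1,\dots,d+1\}$ and $0<dp<q<1$. Give mass $1-q$ to $0$, mass $p$ to each of $1,\dots,d$, and mass $q-dp$ to $d+1$. Take orthonormal vectors $e_0,e_1,\phi_1,\dots,\phi_d$, and put $\phi_{d+1}=0$. Define the kernel through the features
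$$K_0=a_0e_0,\qquad K_x=a_0e_0+a_1e_1+\frac12\Big(\phi_x-\frac pq\sum_{j=1}^d\phi_j\Big)\quad(x\ne0).$$
Our parameters will always satisfy
$$0\le a_0\le\tfrac12,\qquad0<a_1\le\tfrac12,\qquad dp^\gamma\le2,\qquad dp^2\le q^2a_1^2.\tag{23}$$
In particular, $K(x,x)\le1$.

The last term of $K_x$ has mean zero on $\{x\ne0\}$. Hence $\mathcal T$ is the direct sum of
$$\begin{pmatrix}a_0^2&a_0a_1q\\a_0a_1q&a_1^2q\end{pmatrix}\quad\text{on }\operatorname{span}\{e_0,e_1\}\tag{24}$$
and an operator of norm at most $p$ on $\operatorname{span}\{\phi_j\}$. Since $u/(u+v)\le(u/v)^\gamma$ for $u,v>0$, Assumption 3 holds with constant $2+dp^\gamma\le4$.

For $v\in\mathbb R^d$, put
$$h_v=2\sum_jv_j\phi_j+\frac{p\sum_jv_j}{qa_1}\,e_1.$$
This function equals $v_j$ at $j\in\{1,\dots,d\}$ and vanishes at $0$ and $d+1$. By (23), $\|h_v\|^2\le5\sum_jv_j^2$.

Let $\mathcal U=\{1\le j\le d:w_j=0\}$, and let $P_0$ project onto $\ker A$. If $v$ is the indicator of $\mathcal U$, then $h_v\in\ker A$. Suppose that $f$ has a constant value $f_1$ on $\{x\ne0\}$. Then $\langle h_v,\Delta f\rangle=-pf_1|\mathcal U|$, so
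$$\|P_0\Delta f\|^2\ge\tfrac15p^2f_1^2|\mathcal U|.\tag{25}$$
Finally, $\Pr(w_j>0)\le\mathbb E[nw_j]=np$. Thus every partition rule satisfies
$$\mathbb E|\mathcal U|\ge\tfrac34d\qquad\text{when }p=\frac1{4n}.\tag{26}$$

### A.3 The Case $\zeta\le3/2$

Choose $a_0=0$, $a_1=1/2$, $p=1/(4n)$, $d=\lceil n^\gamma\rceil$ and $q=(d+1)p$. Then (23) holds. The vector $f=e_1$ has eigenvalue $u=q/4$, and $f_1=1/2$.

We have $r\ge0$, $r(0)=1$ and $P_0\Delta f=-uP_0f$. By (25) and (26),
$$\mathbb E\langle f,r(A)f\rangle\ge\mathbb E\|P_0f\|^2\ge\frac{3dp^2}{80u^2}\ge\frac{3p}{40u}.$$
Substituting in (22) gives
$$\mathbb E\|\bar g-f_\rho\|_\rho^2\ge cR^2u^{2\zeta-2}p^2\ge c'R^2n^{-2-(1-\gamma)(2\zeta-2)}.\tag{27}$$
This holds for every $\zeta>1$. For $\zeta\le3/2$ it is at least $c'R^2B(n,\lambda)$, as required.

### A.4 The Case $\zeta\ge3/2$

We use two small absolute constants. The first, $\kappa_0\le1/2$, is fixed below. The second, $\kappa_1\le1/100$, is then chosen sufficiently small in terms of $\kappa_0$.

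Put $\bar\lambda=\lambda\vee n^{-1}$. If $\bar\lambda>\kappa_1/3$, then Section A.1 or (27) already gives a lower bound $cR^2$. Otherwise choose
$$p=\frac1{4n},\qquad d=\lceil\kappa_1n^\gamma\rceil,\qquad q=dp+2\bar\lambda,\qquad a_0=\frac12,\qquad a_1^2=\frac{\bar\lambda}{2q}.$$
Then (23) holds, $q\le\kappa_1$ and $\bar\lambda\le1/200$.

**Eigenvectors.** Let $u_1>u_2$ be the eigenvalues of (24), with unit eigenvectors
$$f=\cos\vartheta\,e_0+\sin\vartheta\,e_1,\qquad g=-\sin\vartheta\,e_0+\cos\vartheta\,e_1,\qquad0\le\vartheta<\pi/2.$$
The trace, the determinant and the eigenvector equation give
$$\tfrac14\le u_1\le\tfrac12,\qquad\tfrac18\bar\lambda\le u_2\le\tfrac12\bar\lambda=a_1^2q,\qquad\tan\vartheta\le4a_1q.$$
Write $f_0,g_0$ for the values of these functions at $0$, and $f_1,g_1$ for their values elsewhere. Then
$$g_0\le0\le f_0,\qquad\tfrac14\le f_1\le1,\qquad g_1\ge\tfrac12a_1,\qquad f_0g_1-f_1g_0=\tfrac12a_1.$$
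Let $w=\sum_{x\ne0}w_x$. For any $h$ we have $\Delta h=\sum_x(w_x-\rho_X(x))h(x)K_x$. It follows that
$$f_1\Delta g=g_1\Delta f+\tfrac12a_1(w-q)K_0,\qquad\langle g,\Delta f\rangle=(f_1g_1-f_0g_0)(w-q).\tag{28}$$
The first identity makes $\Delta g$ nearly a positive multiple of $\Delta f$ in every block. This is what prevents cancellation.

**An exact expansion.** Let $S(u,v)=(r(u)-r(v))/(v-u)$, extended by continuity, and put $S_*=S(u_1,u_2)$. By convexity, $S$ is nonincreasing in each argument. Moreover,
$$0\le S(u,v)\le S(0,v)\le\min\{1/\lambda,1/v\},$$
so $S_*\le4$. Newton's interpolation formula reads
$$r(v)=r(u_1)-S_*(v-u_1)+\Phi(v)(v-u_1)(v-u_2),$$
where the second divided difference is
$$\Phi(v)=\frac{S(u_2,v)-S_*}{u_1-v}=\frac{S_*-S(u_1,v)}{v-u_2}\ge0.\tag{29}$$
Since $(A-u_1)f=\Delta f$ and $(A-u_2)g=\Delta g$, we obtain
$$\langle g,r(A)f\rangle+S_*\langle g,\Delta f\rangle=\langle\Delta g,\Phi(A)\Delta f\rangle.\tag{30}$$

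We next bound $\Phi$. Use the first expression in (29) for $v\le1/8$ and the second for $v\ge1/8$. Together with $S(0,u_2)\ge1/(\lambda+u_2)$, this gives
$$\Phi(v)\le\frac C{v+\lambda}\quad(0\le v\le1),\qquad\Phi(0)\ge\frac1{2\bar\lambda}.\tag{31}$$
If $\lambda\ge1/n$, we also have
$$S_*\ge\frac34,\qquad\Phi(v)\ge\frac1{40(v+\lambda)}\quad(0\le v\le1).\tag{32}$$
Indeed, in this case $r(u_2)\ge1/2$ and $r(u_1)\le r(7\lambda)\le1/8$, so $S_*\ge3/(8u_1)$. For $v\le7\lambda$, the first expression gives $\Phi(v)\ge3/(56\lambda)-4\ge1/(40\lambda)$. For $v\ge7\lambda$, we have $S(u_1,v)\le S(u_1,7\lambda)\le1/(4u_1)$, and the second expression gives $\Phi(v)\ge1/(4v)$.

**A test functional.** Define
$$\Xi=\langle g,r(A)f\rangle+u_2^{-1/2}\langle f,r(A)f\rangle+S_*\langle g,\Delta f\rangle.$$
Its last term has mean zero. Put $e=\mathbb E[r(A)]f$. Since $u_1\ge1/4$,
$$\|\mathcal T^{1/2}e\|^2\ge u_2\langle g,e\rangle^2+u_1\langle f,e\rangle^2\ge\frac{u_2}8(\mathbb E\,\Xi)^2.\tag{33}$$

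We bound $\Xi$ in two ways. As $0\le r\le1$, we have $|\langle g,r(A)f\rangle|\le\langle f,r(A)f\rangle^{1/2}$. The first two terms of $\Xi$ therefore sum to at least $-\sqrt{u_2}/4$. With (28), this gives
$$\Xi\ge a_1\Big[\frac{S_*(w-q)}8-\frac{\sqrt q}4\Big]\qquad\text{if }w\ge q.\tag{34}$$

For the second bound, let $Z^2=\langle\Delta f,\Phi(A)\Delta f\rangle$. If $w\le1/2$, then $A\succeq\frac12K_0\otimes K_0$, and (31) gives $\langle K_0,\Phi(A)K_0\rangle\le C$. Substitute (28) in (30), and apply the Cauchy–Schwarz and Young inequalities to the term containing $K_0$. For an absolute constant $C_2$, we obtain
$$\Xi\ge a_1\big[\tfrac14Z^2-C_2(w-q)^2\big]\qquad\text{if }w\le\tfrac12.\tag{35}$$

**The range $\lambda\ge1/n$.** By (32) and the Cauchy–Schwarz inequality, every $h\ne0$ satisfies
$$Z^2\ge\frac{\langle h,\Delta f\rangle^2}{40\langle h,(A+\lambda)h\rangle}.$$
Take first $h=e_1$, recalling that $\lambda=2a_1^2q$. Then take $h=h_v$ with $v_j=(w_j-p)/(w_j+5\lambda)$. The two choices give
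$$Z^2\ge\frac1{640}\max\Big\{\frac{(w-q)^2}{w+2q},\ \chi\Big\},\qquad\chi=\sum_{j=1}^d\frac{(w_j-p)^2}{w_j+5\lambda}.$$

Suppose that $w\le\kappa_0$. For small $\kappa_0$ and $\kappa_1\le\kappa_0$, the first entry of the maximum gives $C_2(w-q)^2\le Z^2/8$. Thus (35) yields $\Xi\ge a_1Z^2/8\ge ca_1\chi$.

Suppose instead that $w>\kappa_0$. For sufficiently small $\kappa_1$, (32) and (34) give $\Xi\ge a_1\kappa_0/20$. Since $p\le\lambda$, we also have $\chi\le\sum_j(w_j\vee p)\le2$.

Hence every possible block satisfies
$$\Xi\ge ca_1\chi.\tag{36}$$
Finally, $\chi\ge p^2|\mathcal U|/(5\lambda)$. By (26),
$$\mathbb E\,\Xi\ge c\,a_1dp^2/\bar\lambda.\tag{37}$$

**The range $\lambda<1/n$.** Now $\bar\lambda=4p$ and $q\le9dp$. By (25) and (31),
$$Z^2\ge\Phi(0)\|P_0\Delta f\|^2\ge p|\mathcal U|/640.$$
Markov's inequality gives $\Pr(w>\kappa_0)\le q/\kappa_0\le1/4$. Therefore
$$\mathbb E\big[|\mathcal U|\mathbf 1_{\{w\le\kappa_0\}}\big]\ge\frac d2,\qquad\mathbb E\big[(w-q)^2\mathbf 1_{\{w\le\kappa_0\}}\big]\le\kappa_0\,\mathbb E|w-q|\le2\kappa_0q.$$
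Use (35) when $w\le\kappa_0$ and (34) otherwise. This yields
$$\frac{\mathbb E\,\Xi}{a_1}\ge\frac{dp}{5120}-2C_2\kappa_0q-\frac{q^{3/2}}{4\kappa_0}.$$
Choosing first $\kappa_0$ and then $\kappa_1$ small makes the right side at least $c\,dp$. Thus (37) holds in this range too.

**Conclusion.** Insert (37) in (33) and (22), and use $a_1^2=\bar\lambda/(2q)$. Since $dp\asymp n^{\gamma-1}$ and $q\asymp n^{\gamma-1}\vee\lambda$,
$$\mathbb E\|\bar g-f_\rho\|_\rho^2\ge cR^2\frac{d^2p^4}q\ge c'R^2n^{\gamma-3}\min\Big\{1,\frac{n^{\gamma-1}}\lambda\Big\}=c'R^2B(n,\lambda).$$
This proves part 1. ∎

### A.5 Random Partitions

Consider the first term of part 2. If $\lambda<1/n$ or $\bar\lambda>\kappa_1/3$, it follows from part 1. Otherwise repeat Section A.4 with $p=\lambda/4$ and $d=\lceil\kappa_1\lambda^{-\gamma}\rceil$, keeping the formulas for $q$, $a_0$ and $a_1$. The conditions (23) and $q\le\kappa_1$ still hold, and the proof of (36) is unchanged.

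Now $nw_j$ is binomial. Its third central moment gives $\mathbb E(w_j-p)^3\le\operatorname{Var}(w_j)/n$. By the Cauchy–Schwarz inequality,
$$\mathbb E\frac{(w_j-p)^2}{w_j+5\lambda}\ge\frac{\operatorname{Var}(w_j)^2}{\mathbb E[(w_j-p)^2(w_j+5\lambda)]}\ge\frac{p(1-p)/n}{1/n+p+5\lambda}\ge\frac cn.$$
Thus $\mathbb E\,\Xi\ge ca_1d/n$. Since $q\le9dp$, (33) and (22) give an error of at least $cR^2\lambda d/n^2\ge c'R^2\lambda^{1-\gamma}/n^2$.

For the second term, take $d=\lceil\bar\lambda^{-\gamma}\rceil$ points with orthonormal features, each of mass $p=\bar\lambda/4$. Put the remaining mass on a point with zero feature. Let the labels be independent symmetric signs times $\sigma$.

Given the inputs, the local estimate at point $j$ is centered, with variance
$$\frac{\sigma^2w_jG(w_j)^2}n\ge\frac{\sigma^2w_j}{n(w_j+\lambda)^2}.$$
Jensen's inequality under the size-biased law of $w_j$ gives
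$$\mathbb E\frac{w_j}{(w_j+\lambda)^2}\ge\frac p{(p+1/n+\lambda)^2}\ge\frac c{\bar\lambda}.$$
The $m$ local estimates are independent. Summing over the $d$ points, the error of their average is at least $c\sigma^2dp/(N\bar\lambda)\ge c'\sigma^2/(N\bar\lambda^\gamma)$. This proves part 2. ∎
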